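# A Short Proof of the Extreme Point Theorem for Bilevel Programs with Bottleneck Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bilevel program over a non-empty bounded polyhedron in standard form is considered, in which the leader minimizes a sum of two bottleneck functions and the follower minimizes a single one. Mathur and Puri showed that some extreme point of the polyhedron is optimal. A shorter proof, working directly from the definitions, is given here. A feasible point which is not extreme lies inside a chord of the polyhedron, and one chain of inequalities shows that the end of the chord at which the follower's optimal value is larger is again feasible. An optimal solution with the fewest positive coordinates must therefore be extreme.

## 1. INTRODUCTION

In a bilevel program a leader fixes some of the variables, and a follower then chooses the rest to optimize an objective of his own. The resulting feasible set is usually not convex, so it is useful to know when the search for an optimum can be confined to the extreme points of the constraint region.

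For linear objectives this property underlies the $k$th best algorithm of Bialas and Karwan [1]. Calvete and Galé [2] established it for continuous quasiconcave objectives when the follower's optimal solution is unique. Calvete et al. [3] allowed upper level constraints involving the follower's variables, and showed that the property can fail without uniqueness. These results do not cover bottleneck objectives, which are discontinuous and typically leave the follower many optimal solutions.

The bottleneck case is the main theorem of Mathur and Puri [4, Theorem 2], whose proof is the only one known to the present author. They first set aside interior points, using the theorem that a concave function attains its minimum over a polytope at an extreme point. For a point on a facet they use the representation of that point as a convex combination of extreme points. They prove by contradiction that one of these extreme points is feasible [4, Theorem 1], and then use the representation again to compare the leader's values.

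The proof given here needs neither the representation theorem nor concave minimization, and it makes no distinction between interior and boundary points. It considers only the two ends of one chord, and it identifies directly an end which is feasible. No outside theorem is invoked.

The ingredients should be credited as follows. Averaging the follower's optimal replies, and the monotonicity of bottleneck functions, both come from [4]. Choosing a solution with the fewest positive coordinates is a standard device of linear programming (see, for instance, Matoušek and Gärtner [5, Section 4.2]). What is added here is the rule for selecting the end of the chord, with its one-line justification (2), which lets that device work on the non-convex bilevel feasible set.

Section 2 describes the problem, Section 3 contains the proof, and Section 4 gives some consequences and an example.

## 2. DETAILS OF THE PROBLEM

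Write $Z=(X,Y)\in R^n$, where $X$ is chosen by the leader and $Y$ by the follower, and let

$$S=\{(X,Y) : AX+BY=b,\ X\ge 0,\ Y\ge 0\}.$$

For $Z\ge0$ let $P(Z)=\{k : z_k>0\}$. Given non-negative weights $g_k,h_k,t_k$ $(1\le k\le n)$, define the bottleneck functions

$$G(Z)=\max_{k\in P(Z)}g_k,\qquad H(Z)=\max_{k\in P(Z)}h_k,\qquad T(Z)=\max_{k\in P(Z)}t_k,$$

an empty maximum being $0$. Put $F=G+H$. The problem is

$$\operatorname*{Min}_{Z\in S_1}\ F(Z),\tag{P1}$$

where the set of *feasible* points is

$$S_1=\{(X,Y)\in S : T(X,Y)\le T(X,Y')\ \text{ whenever } (X,Y')\in S\}.$$

**Some Remarks and Observations**

(a) If $P(U)\subseteq P(Z)$, then $T(U)\le T(Z)$ and $F(U)\le F(Z)$, each maximum being taken over a subset.

(b) If $U,V\ge0$ and $Z=\lambda U+(1-\lambda)V$ with $0<\lambda<1$, then $P(Z)=P(U)\cup P(V)$. Hence $T(Z)=\max\{T(U),T(V)\}$.

(c) As $T$ takes finitely many values, for each $U\in S$ there is a point $U^*$ minimizing $T$ among the points of $S$ with the same $X$-part as $U$. Then $U^*$ is feasible, and $U$ is feasible if and only if $T(U)\le T(U^*)$.

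**Assumptions**

Throughout, $S$ is non-empty and bounded. In [4] the region is called "regular", and is treated as a polytope. The example in Section 4 shows that the theorem is false without boundedness. The other assumptions of [4], on the ranks of $A$ and $B$, the number of the follower's variables and the relative sizes of the $t_k$, are not needed.

## 3. SOME RESULTS

**Theorem 1.** *Let $S$ be bounded. If $Z\in S_1$ is not an extreme point of $S$, then there is a $U\in S_1$ with $P(U)\subsetneq P(Z)$.*

*Proof.* Some segment in $S$ has $Z$ strictly between its ends. Since $S$ is compact and convex, the line containing this segment meets $S$ in a chord $[U,V]$, and

$$Z=\lambda U+(1-\lambda)V,\qquad 0<\lambda<1.\tag{1}$$

Name the ends so that $T(U^*)\ge T(V^*)$. The point $W=\lambda U^*+(1-\lambda)V^*$ lies in $S$ and has the same $X$-part as $Z$. By (b), the feasibility of $Z$, and (b) again,

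$$T(U)\ \le\ T(Z)\ \le\ T(W)\ =\ T(U^*).\tag{2}$$

So $U$ is feasible, by (c).

Finally, $P(U)\subseteq P(Z)$ by (b). If these sets were equal, $U+\varepsilon(U-Z)$ would lie in $S$ for small $\varepsilon>0$, and $U$ would not be an end of the chord. ∎

**Theorem 2** (Mathur and Puri [4]). *If $S$ is non-empty and bounded, then (P1) has an optimal solution which is an extreme point of $S$.*

*Proof.* By (c), $S_1$ is non-empty, and $F$ takes finitely many values, so optimal solutions exist. Take one, $Z$, with the fewest positive coordinates. If $Z$ were not extreme, Theorem 1 would give a feasible $U$ with fewer positive coordinates and, by (a), with $F(U)\le F(Z)$. This contradicts the choice of $Z$. ∎

## 4. CONCLUDING REMARKS

(i) Theorem 2 justifies the search principle of [4]. If the extreme points of $S$ are examined in non-decreasing order of $F$, a feasible one is eventually met, and the first such point is a global optimum.

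(ii) The proof is constructive. Starting from any feasible $Z$, at most $n$ applications of Theorem 1 lead to a feasible extreme point with no larger value of $F$. Each step takes a line through the current point and solves the follower's problem at the two ends of the chord. Since $T(U^*)\le T(U)$, equality holds throughout (2), so the follower's value never changes.

By (1), every face of $S$ containing $Z$ also contains $U$. The extreme point reached therefore lies on every edge or facet through the starting point, which recovers Theorem 1 of [4].

(iii) The only property of $F$ used is (a), which already implies that $F$ depends only on $P(Z)$ and so takes finitely many values. Theorem 2 thus holds whenever $F$ is a non-decreasing function of finitely many bottleneck functions. This includes the sums and products mentioned in [4, Section 6].

**Example.** Let $Z=(x_1,x_2,y_1,y_2,y_3)$. Give $T$ the weights $(1,1,3,3,2)$, and give both $G$ and $H$ the weights $(1,2,1,1,2)$. Let $S$ be defined by

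$$x_1+y_1=1,\qquad x_2+y_2+y_3=1,\qquad Z\ge0.$$

The point $Z=(\tfrac12,0,\tfrac12,1,0)$ is feasible, because its $X$-part forces $y_1>0$ and hence $T=3$. It is optimal, since $F(Z)=2$ is the least value of $F$ on $S$. It is the midpoint of the chord with ends

$$U=(0,0,1,1,0),\qquad V=(1,0,0,1,0).$$

Here one may take $U^*=U$ and $V^*=(1,0,0,0,1)$, so that $T(U^*)=3>2=T(V^*)$. The rule selects $U$, which is an optimal extreme point. The other end is infeasible, since $T(V)=3$, so the choice of end matters.

Now replace the first equation by $x_1-y_1=0$. The region becomes unbounded, while the other assumptions of [4] hold. Its extreme points are $(0,1,0,0,0)$, $(0,0,0,0,1)$ and $(0,0,0,1,0)$. The first two have $F=4$. The third is infeasible, because the follower prefers the second. The point $(1,0,1,1,0)$ is feasible with $F=2$, so no extreme point is optimal.

## REFERENCES

[1] BIALAS, W.F. AND KARWAN, M.H. (1982), On two-level optimization, **IEEE Trans. Automatic Control**, AC-27 (1), 211-214.

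[2] CALVETE, H.I. AND GALÉ, C. (1998), On the quasiconcave bilevel programming problem, **Journal of Optimization Theory and Applications**, 98, 613-622.

[3] CALVETE, H.I., GALÉ, C., DEMPE, S. AND LOHSE, S. (2012), Bilevel problems over polyhedra with extreme point optimal solutions, **Journal of Global Optimization**, 53, 573-586.

[4] MATHUR, K. AND PURI, M.C. (1994), A bilevel linear programming problem with bottleneck objectives, **Opsearch**, 31 (3).

[5] MATOUŠEK, J. AND GÄRTNER, B. (2007), **Understanding and Using Linear Programming**, Springer, Berlin.
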